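\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title[]{The critical exponent for detecting localized\\
eigenstates of a random band matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lu and Steinerberger proposed to locate the localized eigenvectors of a matrix
$A$ through the peaks of
$$ f_\alpha(k)=\log \|A^\alpha e_k\|_{\ell^2}. $$
We ask how large $\alpha$ must be for the peaks to come in the right order. We
answer this for their first example: $A=B+B^\top$, where $B$ is an $n\times n$
band matrix of fixed width with independent entries uniform on $[-1,1]$. Let
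$\alpha=\lceil(\log n)^\gamma\rceil$, fix $N$ and let $n\to\infty$. If
$\gamma>5/2$, then with high probability the $N$ highest well-separated peaks
mark the first $N$ eigenvectors in order. If $\gamma<5/2$, the highest peak
misses all of them. The moduli of the leading eigenvalues are
$(\log n)^{-3+o(1)}$ apart, so the transition occurs well before $\alpha$ reaches
the inverse spectral gap. For the randomized landscape with
$\lceil(\log n)^\mu\rceil$ Gaussian vectors, the critical exponent is
$3-\min(\mu,1)/2$.
\end{abstract}
\maketitle

\section{Introduction and Main Idea}

\subsection{Introduction}
We are concerned with finding localized eigenvectors without diagonalizing the
matrix. Lu and Steinerberger \cite{LS} suggested reading off their positions from
the landscape
$$ f_\alpha(k)=\log\|A^\alpha e_k\|_{\ell^2},\qquad 1\le k\le n, $$
and proved a guarantee for $\alpha$ large in terms of a spectral gap. Their first
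experiment, on a random band matrix, shows something more: the heights of the
peaks are ordered like the eigenvalues. The purpose of this paper is to find out
how large $\alpha$ has to be for this to happen when the matrix is large. The
power method suggests the inverse of the gap, and this turns out to be wrong.

The closest results we know concern the landscape of Filoche and Mayboroda
\cite{FM}. Chenn, Wang and Zhang \cite{CWZ} and S\'anchez-Mendoza \cite{SM}
showed that, for one-dimensional Anderson models, its maximum determines the
principal eigenvalue to leading order; the latter work covers uniform potentials
and builds on \cite{BK}. Leading order does not distinguish the first eigenvalue
from the second. Finer descriptions of the spectral edge are known for several
other models, such as potentials with heavier tails (see \cite{As}), white noise
\cite{DL} and band random graphs of growing width \cite{CL}. We are not aware of
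earlier work on the threshold for $\alpha$.

\subsection{Main idea}
Fix an integer $b\ge1$. Let $B\in\mathbb R^{n\times n}$ have independent entries,
uniform on $[-1,1]$, for $|i-j|\le b$, and zeros elsewhere. Throughout,
$A=B+B^\top$; the example in \cite{LS} has $b=2$. We order the eigenvalues by
$|\lambda_1|\ge|\lambda_2|\ge\dots$ and denote the unit eigenvectors by $\phi_j$.

The following picture is only meant as motivation. A leading eigenvector lives in
a \emph{well}, a stretch of $L\asymp\log n/\log\log n$ sites on which the entries
of $A$ are close to $\pm2$. For $\alpha$ well above $L^2$ it produces a peak of
height about
$$ \alpha\log|\lambda_j|+\log\|\phi_j\|_{\ell^\infty}. $$
The best wells have eigenvalues about $L^{-3}$ apart, so the first term separates
them by $\alpha L^{-3}$. The second term is noise. However, a well is such a rare
event that it almost always takes its cheapest shape: $\log\|\phi_j\|_{\ell^\infty}$
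behaves like an average over $L$ sites and fluctuates only by about $L^{-1/2}$.
Signal and noise balance at $\alpha=L^{5/2}$. Below this value, the highest peak
belongs to a well with a slightly worse eigenvalue and a slightly narrower
eigenvector.

\section{Statement of Main Result}

\begin{definition}
A site $k$ \emph{detects} $\phi_j$ if
$$ \sum_{|i-k|\le\log n}\phi_j(i)^2\ge\frac12 . $$
The \emph{peaks} $k_1,k_2,\dots$ of a function on $\{1,\dots,n\}$ are chosen
successively: $k_j$ is a maximizer among the sites at distance more than
$\sqrt n$ from $k_1,\dots,k_{j-1}$.
\end{definition}

Thus $k_1$ is a global maximizer. The separation only prevents one eigenvector
from being counted twice. We write w.h.p.\ for `with probability tending to $1$
as $n\to\infty$'.

\begin{thm}\label{main}
Fix $b\ge1$, $N\ge1$ and $\gamma\ge0$, and let
$\alpha=\lceil(\log n)^\gamma\rceil$. The following hold w.h.p.
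\begin{enumerate}
\item $|\lambda_j|-|\lambda_{j+1}|=(\log n)^{-3+o(1)}$ for $1\le j\le N$.
\item If $\gamma>5/2$, the peak $k_j$ of $f_\alpha$ detects $\phi_j$ for
$1\le j\le N$.
\item If $\gamma<5/2$, the peak $k_1$ of $f_\alpha$ detects none of
$\phi_1,\dots,\phi_N$.
\end{enumerate}
\end{thm}

A few comments are in order.
\begin{itemize}
\item The guarantee in \cite{LS} requires
$|\lambda_N/\lambda_{N+1}|^\alpha\gtrsim\sqrt n$, which here means
$\alpha\ge(\log n)^{4-o(1)}$. For $5/2<\gamma<3$ this ratio tends to $1$, and the
landscape still gets the order right.
\item The proof locates the transition up to a power of $\log\log n$. For some
$C=C(b)$, the conclusion of (2) holds if
$(\log n)^{5/2}(\log\log n)^{C}\le\alpha\le(\log n)^3$, and that of (3) holds if
$(\log n)^2\le\alpha\le(\log n)^{5/2}(\log\log n)^{-C}$.
\item The result is asymptotic and $L$ grows very slowly. It gives no numerical
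prediction for matrices of the size $n=300$ used in \cite{LS}.
\end{itemize}

\section{Randomized Algorithms}
Lu and Steinerberger also introduced the cheaper function
$$ f_{R,\alpha}(k)=\log\|e_k^\top A^\alpha R\|_{\ell^2}, $$
where $R$ is an $n\times m$ matrix of independent standard Gaussians, independent
of $A$. They suggested $m\sim\log n$ by analogy with random projections, and
observed that one vector already shows the main peaks. Sampling adds a second
noise, of size $m^{-1/2}$, to the height of each peak. This has a definite price.

\begin{thm}\label{rand}
Fix also $\mu\ge0$ and let $m=\lceil(\log n)^\mu\rceil$. Then parts \textup{(2)}
and \textup{(3)} of Theorem \ref{main} hold for $f_{R,\alpha}$ with $5/2$
replaced by
$$ 3-\tfrac12\min(\mu,1). $$
\end{thm}

A single vector, which is the usual power iteration, has critical exponent $3$.
The choice $\mu=1$ is the smallest one that recovers the exponent of the exact
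landscape, and larger $\mu$ does not improve it. What is saved is the number
$\alpha$ of successive multiplications, not the total work $\alpha m$.

\section{Proofs}
We reduce the problem to a scalar Riccati chain, a device that goes back to Dyson
and Schmidt \cite{Dy,Sch}. A well is a passage of this chain through a bottleneck
(see \cite{EM} for a recent use of this viewpoint). The profile $g$ below is the
optimal fluctuation of the physics literature, see Luck and Nieuwenhuizen
\cite{LN}. Exponential tilting, IMS localization and Agmon's weighted estimate are
standard. The main task is to control, at the scale $L^{-1/2}$ and from both
sides, how far an eigenvector departs from this profile.

\subsection{Notation}
Put $p=2b+1$, $\Lambda=2p$, $D=2\sum_{l=1}^b l^2$ and
$$ L=\frac{\log n}{2p\log\log n},\qquad \omega=\log L,\qquad
M=\lceil L\omega^2\rceil,\qquad \rho=\frac1\omega . $$
Note that $\log n\asymp L\omega$. Constants $c,C>0$ depend only on $b$ and may
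change from line to line, and $n$ is large. We write $X\prec Y$ or
$X=O_\prec(Y)$ if $|X|\le\omega^CY$. Unmarked norms are $\ell^2$ norms or operator
norms.

We regard $A$ as a block of the corresponding random matrix on $\mathbb Z$ and
extend vectors by zero. Let $\bar A$ be the band matrix on $\mathbb Z$ whose
entries in the band all equal $2$. Double sums run over $|i-j|\le b$.

For a sign $\epsilon$, let $A^\epsilon$ be the conjugate of $\epsilon A$ by a
diagonal sign matrix that makes the first off-diagonal nonnegative. Conditioning
on that off-diagonal shows that the entries of $A^\epsilon$ on and above the
diagonal are independent. Their densities are $1/4$ on $[-2,2]$ (diagonal),
$(2-x)/2$ on $[0,2]$ (first off-diagonal) and $(2-|x|)/4$ on $[-2,2]$ (the rest).
Suppressing $\epsilon$, we set
$$ \cH=\frac{\Lambda-A^\epsilon}{D},\qquad \xi_{ij}=2-A^\epsilon_{ij},\qquad
V_k=\frac1D\Big(\xi_{kk}+2\sum_{l=1}^b\xi_{k,k+l}\Big),\qquad H=-\Delta+V, $$
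where $\Delta$ is the discrete Laplacian. The $V_k\ge0$ are i.i.d., and near $0$
their density is a constant times $x^{p-1}$. Hence, for some $c_0>0$,
\begin{equation}\label{laplace}
\EE e^{-sV_k}=c_0s^{-p}(1+O(1/s))\qquad\text{as }s\to\infty .
\end{equation}
Given a vector $u$, write $u_i=\sigma_i\psi_i$ with $\psi=|u|$ and
$\sigma_i=\pm1$, and put $\zeta_{ij}=2-\sigma_i\sigma_jA^\epsilon_{ij}\in[0,4]$.
Then
\begin{equation}\label{form}
D\langle u,\cH u\rangle=\cD(u)+\sum\xi_{ij}u_iu_j
=\cD(\psi)+\sum\zeta_{ij}\psi_i\psi_j,
\end{equation}
where $\cD(u)=2\sum_{l=1}^b\sum_i(u_{i+l}-u_i)^2$ lies between
$2\|\nabla u\|^2$ and $D\|\nabla u\|^2$.

\subsection{Crossings}
All estimates here are uniform in $E\in[L^{-2},40L^{-2}]$. If $H\chi=E\chi$, then
$r_k=\chi_{k+1}/\chi_k-1$ follows the Markov chain
\begin{equation}\label{chain}
r_k=\frac{r_{k-1}}{1+r_{k-1}}-E+V_k .
\end{equation}
For $|z|\le\rho$ let $\tau_z$ be the first $k\ge0$ with $r_k\le z$, with
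$\tau_z=\infty$ if the chain exceeds $2\rho$ earlier. Put $\tau=\tau_{-\rho}$.
Expectations involving such times are taken over the event that they are finite.
A \emph{crossing} is a path $r_0,\dots,r_\tau$ with $r_0\in[\rho/2,\rho]$ and
$\tau<\infty$.

For $|r|\le3\rho$ and $|\nu|\le1$, let $y=E+r^2$ and let $q>p$ solve
$$ q-p\log q=p\log(1/y)-\log c_0-\nu . $$
Set $s=s_\nu(r)=q/y$ and $v=y(1-p/q)$. Then
\begin{equation}\label{s}
c_0s^{-p}e^{sy+\nu}=1,\qquad \partial_\nu s=\partial_y\log s=-1/v,\qquad
\partial_\nu^2s=O(1/y).
\end{equation}
We have $p\log(1/y)\le q\le q_0\sim2p\omega$, where $q_0$ is the value at $r=0$.
In particular $q\to\infty$ and $q\sqrt y\to0$ uniformly. Define the cost, the
travel time and the width by
$$ I_\nu(E)=\int_{-\rho}^\rho s\,dr,\qquad T_\nu(z)=\int_z^\rho\frac{dr}{v},\qquad
W_\nu(E)=\int_{-\rho}^\rho\frac{s(r)}{s(0)}\,\frac{dr}{v}. $$
We claim that
\begin{equation}\label{calc}
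\begin{gathered}
I_\nu\sim 2\pi p\,\omega E^{-1/2},\qquad T_\nu(-\rho)\asymp W_\nu\asymp L,\qquad
-\partial_EI_\nu\asymp\omega L^3,\\
|\partial_E\log W_\nu|\le CL^2,\qquad \partial_\nu\log W_\nu\ge c\,\omega^{-2}.
\end{gathered}
\end{equation}
Substitute $r=t\sqrt E$. Then $0\le q_0-q\le2p\log(1+t^2)$, and
$q_0-q\to p\log(1+t^2)$ for fixed $t$. Dominated convergence and
$\partial_EI_\nu=-s(0)W_\nu$ give the first line. The integrand of $W_\nu$ is
$Eq^2/(y^2q_0(q-p))$. Its logarithmic derivative in $E$ is $O(1/E)$, and in $\nu$
it is
$$ \frac{p}{(q-p)^2}-\frac{q_0-q}{(q-p)(q_0-p)} . $$
After multiplication by $q_0^2$ this is $O((1+\log(1+t^2))^2)$. Therefore
$$ q_0^2\,\partial_\nu\log W_\nu\to
\frac{2p}{\pi}\int_{\mathbb R}\frac{1-\log(1+t^2)}{(1+t^2)^2}\,dt
\ge p\Big(1-\frac2\pi\Big), $$
where we used $\log(1+t^2)\le|t|$. This proves \eqref{calc}.

We define $E_*$ by $I_0(E_*)=\log n$, so that $E_*\sim\pi^2L^{-2}$, and put
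$W_*=W_0(E_*)$. The deviation of a crossing from its timetable is
$$ \dev_\nu=\max_{0\le k\le\tau}|T_\nu(r_k)-k| . $$

\begin{lemma}\label{cross}
For $r_0\in[\rho/2,\rho]$, $|\nu|\le1/2$ and $x\ge0$,
$$ \EE e^{\nu\tau}\ge e^{-I_\nu-\omega^C},\qquad
\EE\big[e^{\nu\tau};\ \dev_\nu\ge x\sqrt L\,\big]\le e^{-I_\nu-cx+\omega^C}. $$
\end{lemma}

\begin{proof}
\emph{One step.} For now let $|\nu|\le1$. Put $s^\pm=(1\pm C_1\sqrt y)s$ with a
large constant $C_1$, and $\Phi^\pm(r)=\int_r^0s^\pm$. Since
$\int s\sqrt y\,dr\le q_0\int y^{-1/2}dr\prec1$, the integrals of $s^\pm$ and of
$s$ differ by $O_\prec(1)$.

A step from $r\in(-\rho,2\rho]$ leads to $r'=r-y(1+O(\sqrt y))+V$. As
$(\log s^\pm)'=O(y^{-1/2})$, on the event $V\le2y$ we have
$$ \Phi^\pm(r')-\Phi^\pm(r)=s^\pm(r)(y-V)+O(q\sqrt y). $$
Restricting $\EE e^{-s^\pm V}\asymp e^{-q}$ to this event removes at most
$e^{-(2-o(1))q}$, a relative error $O(\sqrt y)$. So \eqref{laplace} and \eqref{s}
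give
$$ \log\EE\big[e^{\Phi^\pm(r')-\Phi^\pm(r)+\nu};V\le2y\big]
=\pm(1+o(1))C_1q\sqrt y+O(q\sqrt y). $$
For large $n$, the implied constants do not depend on $C_1$. The event
$\{V>2y,\ r'\le2\rho\}$ would add at most $e^{-(1-o(1))q}\le\sqrt y$ to the
expectation, because $\Phi^\pm$ is decreasing. Thus, for large $C_1$ and up to the
exit time $\tau'$ from $(-\rho,2\rho]$,
\begin{itemize}
\item $e^{\Phi^-(r_k)+\nu k}$, set to zero once $r_k>2\rho$, is a supermartingale;
\item $e^{\Phi^+(r_k)+\nu k}$, set to zero once a step has $V>2y$, is a
submartingale.
\end{itemize}
Note also that one step increases $\Phi^\pm$ by at most $2q_0$, and $T_\nu$ by at
most $2$.

\emph{Stopping.} The supermartingale gives, for $|r_0|\le2\rho$ and $|z|\le\rho$,
\begin{equation}\label{upper}
\log\EE e^{\nu\tau_z}\le-\int_z^{r_0}s_\nu\,dr+\omega^C
\end{equation}
(this is trivial if $r_0\le z$). Since $\PP(\tau'>k)\le\PP(V\le4\rho)^k$, we have
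$\EE e^{\tau'}\le C$, and we may stop the submartingale at $\tau'$. For
$r_0\in[\rho/2,\rho]$ this yields
$$ e^{\Phi^+(r_0)}\le e^{\Phi^+(-\rho)+2q_0}\,\EE e^{\nu\tau}+Ce^{\Phi^+(2\rho)} . $$
As $\Phi^+(r_0)-\Phi^+(2\rho)\to\infty$, the first claim follows.

\emph{Deviations.} Now let $|\nu|\le1/2$ and $h=\pm L^{-1/2}$. Apply
\eqref{upper} with $\nu+h$ up to time $\tau_z$, and with $\nu$ afterwards. The
integrals of $s$ over $[r_0,\rho]$ and over the overshoot $[r_{\tau_z},z]$ are
$O_\prec(1)$. By the strong Markov property, \eqref{s} and $\int dr/y\le CL$,
$$ \log\EE e^{\nu\tau+h\tau_z}\le-\int_z^\rho s_{\nu+h}-\int_{-\rho}^zs_\nu+O_\prec(1)
=-I_\nu+hT_\nu(z)+O_\prec(1). $$
Hence
$\EE[e^{\nu\tau};|\tau_z-T_\nu(z)|\ge x\sqrt L]\le e^{-I_\nu-x+\omega^C}$. We sum
this over $O(L)$ \emph{levels}: $z=-\rho$, and those $z\in[-\rho,\rho]$ with
$T_\nu(z)\in\mathbb Z$.

It remains to check that $\dev_\nu\le5\delta+2$ if $|\tau_z-T_\nu(z)|\le\delta$ at
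all levels. Let $k\le\tau$. If $r_k\le\rho$, the lowest level $z\ge r_k$ has
$\tau_z\le k$, so $T_\nu(r_k)\le k+\delta+2$; if $r_k>\rho$, then $T_\nu(r_k)<0$.
Conversely, take the highest level with $T_\nu(z)\ge k+\delta$, or $z=-\rho$ if
there is none. Then $k\le\tau_z\le k+2\delta+1$, and so
$T_\nu(r_k)\ge T_\nu(z)-2(\tau_z-k)\ge k-5\delta-2$.
\end{proof}

\begin{lemma}\label{test}
Suppose a crossing has $\dev_\nu\le\delta$, where $\sqrt L\le\delta\le L/\omega$.
Then $\tau\le CL$, and there is a unit vector $u\ge0$ supported in
$\{1,\dots,\tau\}$ with
$$ \langle u,\cH u\rangle\le E+O_\prec(L^{-3}),\qquad
W_\nu(E)\|u\|_\infty^2=1+O(\delta/L). $$
If $\delta\le L/\omega^2$, there is also a set $S$ on which $u\ge cL^{-1/2}$ and
$\sum_SV_k\ge c/(\omega L)$.
\end{lemma}

\begin{proof}
Write $T=T_\nu$. We have $|\tau-T(-\rho)|\le\delta+2$, so $\tau\le CL$. Define
$\chi_0,\dots,\chi_{\tau+1}>0$ by $\chi_{k+1}=(1+r_k)\chi_k$ and $\max\chi=1$.
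Then $H\chi=E\chi$ on $\{1,\dots,\tau\}$. The slope of $\chi$ starts positive,
ends negative, and changes by $(V_k-E)\chi_k\ge-E$ at $k$. Consequently
\begin{equation}\label{slope}
|\nabla\chi|\le E\tau\le C/L,\qquad \sum_{k=1}^\tau V_k\chi_k\le C/L,\qquad
\eta:=\max(\chi_0,\chi_{\tau+1})\le C\omega/L,
\end{equation}
the last because $r_0\ge\rho/2$ and $r_\tau\le-\rho$.

Let $r_*$ be the inverse of $T$ on $[0,T(-\rho)]$, so that $r_*'=-v$. Put
$g=(s(r_*)/s(0))^{1/2}\le1$. By \eqref{s},
$$ g'/g=r_*,\qquad |g'|\le\sqrt E,\qquad \int g^2\,dt=W_\nu, $$
and $g\le C\omega/L$ at both ends. With $d(t)=\min(t,T(-\rho)-t)$, the bound
$v\ge r^2/2$ gives $|r_*(t)|\le2/d(t)$.

If $d(k)\ge3\delta$, then $r_*(k+\delta)\le r_k\le r_*(k-\delta)$. Sum
$\log(1+r_j)=r_j+O(r_j^2)$ between $k_0=\lfloor T(0)\rfloor$ and $k$. As $r_*$ is
monotone, we get
$$ \log(\chi_k/\chi_{k_0})=\log g(k)+O(\delta/d(k)). $$
Since $g(k)\le Cd(k)/L$, this means $\chi_k/\chi_{k_0}=g(k)+O(\delta/L)$. At the
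remaining sites $\chi_k=O(\delta/L)$ by \eqref{slope}. Thus
$\chi_{k_0}=1+O(\delta/L)$ and $\sum\chi_k^2=W_\nu+O(\delta)$.

Let $\tilde\chi=(\chi-\eta)_+$ and $u=\tilde\chi/\|\tilde\chi\|$. The claim on
$\|u\|_\infty$ follows. Moreover
$$ \langle\tilde\chi,H\tilde\chi\rangle\le\langle\tilde\chi,H\chi\rangle
\le E\|\tilde\chi\|^2+E\eta\tau . $$
By \eqref{form} and \eqref{slope}, replacing $H$ by $\cH$ on the left adds at most
$b\|\nabla\tilde\chi\|_\infty\sum V_k\tilde\chi_k\le CL^{-2}$. Dividing by
$\|\tilde\chi\|^2\asymp L$ gives the energy bound.

Finally, $S=\{k:|r_*(k)|\le\sqrt E\}$ is an interval of length $\asymp L$ on which
$g\asymp1$ and $r_k=r_*(k)+O(\delta L^{-2})$. Summing \eqref{chain} over $S$ gives
$$ \sum_SV_k=\int_{|r_*|\le\sqrt E}(r_*'+E+r_*^2)\,dt+O(\delta L^{-2}). $$
The integrand is $py/q\asymp\omega^{-1}L^{-2}$, which proves the last claim.
\end{proof}

\subsection{From the band matrix to the chain}
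A \emph{box} is an interval $J=(iM,(i+3)M]\subset[1,n]$, $i\in\mathbb Z$, together
with a sign $\epsilon$. Let $E_J\ge0$ be the lowest eigenvalue of $\cH$ restricted
to $J$, let $\varphi_J$ be a corresponding unit eigenvector, and put
$\Pi_J=D^{-1}\sum\xi_{ij}\varphi_J(i)\varphi_J(j)$. The pairs $(E_J,\Pi_J)$ have
the same law for all boxes and are independent for disjoint boxes.

\begin{lemma}\label{scalar}
If $E_J\le40L^{-2}$, then $\psi=|\varphi_J|$ satisfies
$$ \langle\psi,H\psi\rangle=E_J+O_\prec(L^{-3}),\qquad
\Pi_J=\sum_kV_k\psi_k^2+O_\prec(L^{-3}). $$
\end{lemma}

\begin{proof}
Use the notation of \eqref{form} with $u=\varphi_J$. Let $\lambda=\Lambda-DE_J$
and $G=\bar A\psi-\lambda\psi$. On $J$ the eigenvalue equation reads
$G=\zeta\psi$, and off $J$ we have $G=\bar A\psi$. So $0\le\zeta\psi\le2G$
everywhere, and
$$ \beta:=\|G\|_1=\sum_iG_i=DE_J\|\psi\|_1\le DE_J\sqrt{3M}\prec L^{-3/2}. $$
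In particular $\|(\Lambda-\bar A)\psi\|_1\le2\beta$. Now $\Lambda-\bar A=-P\Delta$,
where $P$ is the convolution with symbol $2\sum_{l=1}^b(1-\cos lt)/(1-\cos t)$.
This is an even trigonometric polynomial which is at least $2$ and equals $D$ at
$t=0$. Hence $P^{-1}$ is bounded on $\ell^1$, and
$$ \|\nabla\psi\|_\infty\le\|\Delta\psi\|_1\le C\beta,\qquad
\big|D\|\nabla\psi\|^2-\cD(\psi)\big|\le C\|\Delta\psi\|^2\le C\beta^2 . $$
By \eqref{form}, it remains to show that the three sums
$$ \sum\zeta_{ij}\psi_i\psi_j,\qquad \sum\xi_{ij}\varphi_J(i)\varphi_J(j),\qquad
\sum\xi_{ij}\psi_{\min(i,j)}^2=D\sum_kV_k\psi_k^2 $$
agree up to $O(\beta^2)$. On pairs with $\sigma_i=\sigma_j$ we have
$\xi_{ij}=\zeta_{ij}$. There the first two sums coincide, and the third differs
from them by at most $2b\|\nabla\psi\|_\infty\|\zeta\psi\|_1\le C\beta^2$.

If $\sigma_i\ne\sigma_j$, there are sites $l,l+1$ between $i$ and $j$ with
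$\sigma_l\ne\sigma_{l+1}$. Then $\zeta_{l,l+1}\ge2$, so $\psi_l\le G_{l+1}$ and
$$ 2(\psi_i+\psi_j)\le(\bar A\psi)_l\le\Lambda G_{l+1}+G_l . $$
Such pairs contribute $O(\|G\|^2)=O(\beta^2)$ to each sum.
\end{proof}

Consider the solution of $H\chi=E\chi$ that vanishes just left of $J$ and equals
$1$ at the first site of $J$. Its chain starts above $\rho$. If it reaches
$(-\infty,-\rho]$ within $J$, stop it there. The part after its last visit above
$\rho$ is a crossing, which we call \emph{the crossing of $J$ at energy $E$}. It
exists whenever $E\ge E_J+\omega^CL^{-3}$. Indeed, by Lemma \ref{scalar} the
restriction of $H$ to $J$ then has an eigenvalue below $E$, so $r_k\le-1$ for some
$k\in J$ by Sturm comparison. Summing Lemma \ref{cross} over the starting site
gives
\begin{equation}\label{boxbound}
\PP\big(J\text{ has a crossing at energy }E\text{ with }\dev_0\ge x\sqrt L\,\big)
\le e^{-I_0(E)-cx+\omega^C}.
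\end{equation}

\subsection{Wells}

\begin{lemma}\label{wells}
W.h.p.\ there is a set of sites, called wells, each carrying a sign and at
distance at least $10M$ from the others and from $1$ and $n$, with the following
properties.
\begin{enumerate}
\item[(i)] If $u\in\mathbb R^n$ vanishes at all wells of sign $\epsilon$, then
$\langle u,\cH u\rangle\ge2.5E_*\|u\|^2$ for that sign. In particular, the second
eigenvalue in every box is at least $2.5E_*$.
\item[(ii)] For a well $w$, let $J_w$ be the box of the same sign whose middle
third contains $w$. Write $E_w=E_{J_w}$, and let $\varphi_w$ be $\varphi_{J_w}$
with the sign conjugation undone. Call $w$ \emph{deep} if $E_w\le2E_*$. For deep
wells $\sum_ke^{c|k-w|/L}\varphi_w(k)^2\le C$, and in operator norm
\begin{equation}\label{decomp}
A=\sum_{w\ \mathrm{deep}}\hat\lambda_w\varphi_w\varphi_w^\top+A'+O(e^{-c\omega^2}).
\end{equation}
Here $|\hat\lambda_w|=\Lambda-DE_w$, and $A'$ is symmetric, annihilates these
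$\varphi_w$, and has $\|A'\|\le\Lambda-1.5DE_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=\omega L^{-2}$. Call $k$ \emph{$\epsilon$-good} if
$\epsilon A_{kk}\ge2-\eta$ and $|A_{k,k+l}|\ge2-\eta$ for $1\le l\le b$. Sites are
good (for some sign) independently, with probability $O(\eta^p)$. Some interval of
length $20M$ contains more than $1.01L$ good sites with probability at most
$n(C\omega^2\eta^p)^{1.01L}=n^{-0.01+o(1)}$. We exclude this event, as well as the
unlikely event that a good site lies within $10M$ of $1$ or $n$.

\emph{Claim.} If a unit vector $u$ vanishes at $k_0$, and its support contains at
most $0.6L$ $\epsilon$-good sites on each side of $k_0$, then
$\langle u,\cH u\rangle\ge2.7E_*$.

We may assume $\langle u,\cH u\rangle\le3E_*$. Then $\|\nabla\psi\|\le C/L$ by
\eqref{form}. Let $S$ be the set of $\epsilon$-good sites in the support. Every
site $k$ that is not $\epsilon$-good has $\zeta_{kj}>\eta$ for some
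$j=j(k)\in[k,k+b]$. The sum of $\psi_k\psi_{j(k)}$ over these $k$ is at most
$C/\omega$ by \eqref{form}, and therefore $\sum_{k\notin S}\psi_k^2\le C/\omega$.
Put
$$ \chi_k=\frac2D\sum_{l=1}^b l\,(\psi_k+\dots+\psi_{k+l-1}). $$
Then $\|\chi-\psi\|\le C/L$, and $D\|\nabla\chi\|^2\le\cD(\psi)$ by convexity.
With $h=L^{-1/2}\omega^{-1/4}$, the vector $(\chi-h)_+$ has norm $1-o(1)$,
vanishes at $k_0$, and has only $o(L)$ nonzero entries outside $S$. A vector with
at most $\ell$ nonzero entries satisfies
$\|\nabla f\|^2\ge(2-2\cos\frac{\pi}{\ell+1})\|f\|^2$. Applying this on each side
of $k_0$ gives $\langle u,\cH u\rangle\ge(1-o(1))\pi^2/(0.6L)^2$, which proves the
claim.

(i) Call an interval of length at most $M$ \emph{$\epsilon$-rich} if it contains
more than $0.6L$ $\epsilon$-good sites. Choose a maximal family of disjoint rich
intervals. They are at least $18M$ apart, and every rich interval meets one of
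them, necessarily of the same sign. For each chosen interval, of sign $\epsilon$,
let the well be a median of the $\epsilon$-good sites within distance $M$ of it.
The claim then applies to every vector that is supported in an interval of length
$M$ and vanishes at the wells of sign $\epsilon$. Now use the IMS formula
$$ \langle u,\cH u\rangle=\sum_j\langle\vartheta_ju,\cH\vartheta_ju\rangle
+O(M^{-2})\|u\|^2, $$
valid if $\sum\vartheta_j^2=1$, $|\nabla\vartheta_j|\le C/M$ and the supports have
bounded overlap. Since $M^{-2}=o(E_*)$, the first assertion follows. The second
follows by min-max, since a box contains at most one well.

(ii) Let $w$ be deep, $\varphi=\varphi_{J_w}$ and $\Theta_k=e^{c_1|k-w|/L}-1$. By
(i),
\begin{align*}
\tfrac12E_*\|\Theta\varphi\|^2&\le\langle\Theta\varphi,(\cH-E_w)\Theta\varphi\rangle
=\frac1{2D}\sum A^\epsilon_{ij}(\Theta_i-\Theta_j)^2\varphi_i\varphi_j\\
&\le Cc_1^2L^{-2}\|(\Theta+1)\varphi\|^2 .
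\end{align*}
For small $c_1$ this gives the decay. The residuals $(A-\hat\lambda_w)\varphi_w$,
where $\hat\lambda_w=\epsilon(\Lambda-DE_w)$, thus have norm $O(e^{-c\omega^2})$.
They also have disjoint supports. So \eqref{decomp} holds with $A'$ the
compression of $A$ to the orthogonal complement of the deep $\varphi_w$.

Let $u$ lie in this complement. Fix $\epsilon$ and conjugate accordingly. Apply
the IMS formula with one function $\vartheta_w$ for each well of sign $\epsilon$,
supported in $J_w$ and equal to $1$ within $M/2$ of $w$, and one more function
that vanishes at all these wells. The last piece is covered by (i), and the piece
at a well that is not deep has Rayleigh quotient at least $2E_*$. At a deep well,
$\langle\vartheta_wu,\varphi_{J_w}\rangle=O(e^{-c\omega^2})\|u1_{J_w}\|$ and we
use the second eigenvalue. Altogether $\langle u,\cH u\rangle\ge1.5E_*\|u\|^2$ for
both signs, which is the bound on $\|A'\|$.
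\end{proof}

For boxes with $E_J\le2E_*$ we put $x_J=1+L^3|E_J-E_*|$, and $x_w=x_{J_w}$. Part
(a) of the next lemma bounds the noise in the height of a peak, and part (c) shows
that noise of this size occurs.

\begin{lemma}\label{height}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] Every box has $E_J\ge E_*-\omega^CL^{-3}$. For every $x\ge1$, at most
$e^{\omega^Cx}$ boxes have $E_J\le2E_*$ and $x_J\le x$. Every box with
$E_J\le2E_*$ satisfies
$$ \log\big(W_*\|\varphi_J\|_\infty^2\big)\prec x_JL^{-1/2}. $$
\item[(b)] If $x_J\le L^{1/4}$, then $\Pi_J\ge c\omega^{-1}L^{-2}$. Moreover $J$
contains an interval of length $O(L)$, its \emph{core}, which carries $1-o(1)$ of
the $\ell^2$-mass of $\varphi_J$ and outside of which $\varphi_J(k)\prec1/L$.
\item[(c)] For any given deterministic $\theta\in[0,L^{1/10}]$, at least
$e^{2\omega^2}$ deep wells satisfy
$$ x_w\prec1+\theta^2,\qquad
\log\big(W_*\|\varphi_w\|_\infty^2\big)\ge(c\,\theta\omega^{-2}-\omega^C)L^{-1/2}. $$
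\end{enumerate}
\end{lemma}

\begin{proof}
We start with an observation on the event of Lemma \ref{wells}. Let $E_J\le2E_*$,
and let $u$ be a unit vector on $J$ with
$\langle u,\cH u\rangle\le E_J+O_\prec(L^{-3})$. By Lemma \ref{wells}(i), its
component $u^\perp$ orthogonal to $\varphi_J$ has $\|u^\perp\|^2\prec L^{-1}$ and
$\langle u^\perp,\cH u^\perp\rangle\prec L^{-3}$. By \eqref{form},
$\|u^\perp\|_\infty^2\le2\|u^\perp\|\,\|\nabla|u^\perp|\|\prec L^{-2}$. Hence, for
a suitable choice of the sign of $\varphi_J$,
\begin{equation}\label{close}
\|u-\varphi_J\|\prec L^{-1/2},\qquad \|u-\varphi_J\|_\infty\prec L^{-1}.
\end{equation}

(a), (b). Consider the $O(L)$ energies $E^{(j)}=E_*+jL^{-3}$, $j\in\mathbb Z$, in
$[L^{-2},40L^{-2}]$. By \eqref{calc}, $ne^{-I_0(E^{(j)})}$ is at most
$e^{C\omega j}$ for $j\ge0$ and at most $e^{-c\omega|j|}$ for $j\le0$. By
\eqref{boxbound} and Markov's inequality, w.h.p.\ the following hold for all $j$:
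\begin{itemize}
\item if $j\le-\omega^C$, no box has a crossing at $E^{(j)}$;
\item at most $e^{\omega^C(1+|j|)}$ boxes have a crossing at $E^{(j)}$;
\item all these crossings have $\dev_0\le\omega^C(1+|j|)\sqrt L$.
\end{itemize}
The first item gives the lower bound on $E_J$. A box with $E_J\le2E_*$ then has a
crossing at some $E^{(j)}=E_J+O_\prec(L^{-3})$, with $j\prec x_J$. This gives the
count, and the crossing has $\dev_0\le\delta:=\omega^Cx_J\sqrt L$.

If $\delta>L/\omega$, the last claim of (a) follows from
$1/(3M)\le\|\varphi_J\|_\infty^2\le1$. Otherwise it follows from Lemma \ref{test},
\eqref{close} and $\log(W_0(E^{(j)})/W_*)\prec x_J/L$. For (b), take as the core
the interval that supports $u$ in Lemma \ref{test}, and use \eqref{close}. Since
$|\varphi_J|\ge cL^{-1/2}$ on the set $S$ of that lemma, Lemma \ref{scalar} gives
the bound on $\Pi_J$.

(c). Put $\nu=-\theta L^{-1/2}$ and $E=E_*+\omega^{C_2}(1+\theta^2)L^{-3}$, with
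$C_2$ large. Fix a box $J$ of sign $+$ and label its central site $0$. Start the
chain \eqref{chain} there from $r_0=\rho$. By Lemma \ref{cross}, crossings with
$\dev_\nu\le\omega^C\sqrt L$ carry at least half of $\EE e^{\nu\tau}$ if $C$ is
large. On them $\nu\tau=\nu T_\nu(-\rho)+O_\prec(\theta)$. Also
$I_\nu+\nu T_\nu(-\rho)=I_0+O(\theta^2)$ by \eqref{s}. So such a crossing occurs
with probability at least $\exp(-I_0(E)-\omega^C(1+\theta^2))$, with $C$
independent of $C_2$.

Let $v_0>0$ be the median of $V$. We also require that $V_0,V_{\tau+1}\ge v_0$,
and that any $\lceil\omega^2\rceil$ consecutive sites of $J\setminus[1,\tau]$
include one with $V_k\ge v_0$. Given the crossing, this has probability at least
$1/4-o(1)$. By \eqref{calc}, the whole event has probability at least
$e^{\omega^3}/n$ if $C_2$ is large. It depends only on $(V_k)_{k\in J}$, so w.h.p.\
it occurs in at least $e^{2\omega^2}$ disjoint boxes.

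On this event $H\ge E$ on $J$. To see this, sum the elementary inequality
$$ (f_{k+1}-f_k)^2\ge\frac{r_k}{1+r_k}f_{k+1}^2-r_kf_k^2 $$
over $0\le k\le\tau$ and use \eqref{chain}:
$$ \sum_{k=0}^\tau(f_{k+1}-f_k)^2+\sum_{k=1}^\tau(V_k-E)f_k^2
\ge-2\rho\,(f_0^2+f_{\tau+1}^2). $$
The right side is absorbed by half of the potential at $0$ and $\tau+1$. On each
of the two intervals of $J\setminus[1,\tau]$, every site is within $\omega^2+1$ of
one with $V_k\ge v_0$. By Cauchy--Schwarz,
$\sum|\nabla f|^2+\frac12\sum Vf^2\ge c\omega^{-4}\sum f^2\ge E\sum f^2$ there.

Lemmas \ref{test} and \ref{scalar} now give $E_J=E+O_\prec(L^{-3})$. So
\eqref{close} applies to the vector $u$ of Lemma \ref{test}, and
$\log(W_\nu(E)\|\varphi_J\|_\infty^2)\prec L^{-1/2}$. By \eqref{calc},
$$ \log\big(W_*/W_\nu(E)\big)\ge c\,\theta\omega^{-2}L^{-1/2}-CL^2(E-E_*), $$
and the last term is $o(L^{-1/2})$. Finally, by Lemma \ref{wells}(i) the support
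of $u$ contains a well $w$ of sign $+$. It lies within $O(L)$ of the center of
$J$, so $J=J_w$.
\end{proof}

List the deep wells as $w_1,w_2,\dots$ in order of increasing $E_w$.

\begin{lemma}\label{gap}
For fixed $N$, w.h.p.\ the wells $w_1,\dots,w_N$ have $x_{w_j}\prec1$, are more
than $2\sqrt n$ apart, and have energies at least $\delta=\omega^{-5}L^{-3}$
apart.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{height}(a) and (c) with $\theta=0$. The
function $F(E)=\PP(E_J\le E)$ is continuous because the entries have densities.
Fix a large constant $K$ and choose $E^\sharp$ with $F(E^\sharp)=KM/n$. The
construction in (c) shows that $E^\sharp\le E_*+\omega^CL^{-3}$. By (a) and (b),
w.h.p.\ no box has both $E_J\le E^\sharp$ and $\Pi_J<c\omega^{-1}L^{-2}$. There
are at least $n/(5M)$ independent boxes, so a given box has these two properties
with probability $o(M/n)$.

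On $J$, consider the injective map
$A^\epsilon\mapsto(1-\eta)A^\epsilon+\eta\bar A$ with $\eta=1/(\omega M)$. Each
entry has a concave density on an interval containing $2$. So the image of any
event has at least $(1-\eta)^{CM}=1-o(1)$ times its probability. Testing with
$\varphi_J$ shows that the map lowers $E_J$ by at least $\eta\Pi_J$, which exceeds
$\delta$ if $\Pi_J\ge c\omega^{-1}L^{-2}$. Hence, uniformly in $E\le E^\sharp$,
$$ F(E)-F(E-\delta)=o(M/n). $$
Now count pairs of disjoint boxes whose energies are both at most $E^\sharp$. The
expected number with energies less than $\delta$ apart is
$O((n/M)^2)\cdot(KM/n)\cdot o(M/n)=o(1)$. The expected number at distance at most
$2\sqrt n$ is $O(n^{3/2}(KM/n)^2)=o(1)$.

Take $\lfloor n/(5M)\rfloor$ boxes of sign $+$ that are more than $b$ apart. The
number of them with $E_J\le E^\sharp-\delta$ is binomial with mean at least $K/6$.
It is at least $N$ with probability close to $1$ when $K$ is large. In that case
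min-max and \eqref{decomp} give $E_{w_N}\le E^\sharp$. Letting first $n$ and then
$K$ tend to infinity finishes the proof.
\end{proof}

\subsection{Proof of the Theorems}
We work on the events of Lemmas \ref{wells}--\ref{gap}, the last with $N+1$ in
place of $N$. The error in \eqref{decomp} is much smaller than the gaps, so
$\lambda_j=\hat\lambda_{w_j}+O(e^{-c\omega^2})$ for $j\le N+1$, and
$\|\phi_j\mp\varphi_{w_j}\|=o(1)$ for $j\le N$. Together with Lemma \ref{gap},
this proves part (1) of Theorem \ref{main}.

Suppose that $\alpha\ge(\log n)^2\asymp L^2\omega^2$. Let $j\le N$, and let $k$ be
at distance more than $b\alpha$ from the boxes of $w_1,\dots,w_{j-1}$. Replacing
the rows and columns of these boxes by zeros does not change $A^\alpha e_k$. In
\eqref{decomp} it removes $j-1$ terms and preserves the other stated properties.
Since $\alpha=e^{O(\omega)}$, taking the $\alpha$-th power gives
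\begin{equation}\label{power}
\|A^\alpha e_k\|=|\hat\lambda_w|^\alpha|\varphi_w(k)|
+O(e^{-c\omega^2})\,|\hat\lambda_{w_j}|^\alpha .
\end{equation}
Here $w$ is the deep well with $k\in J_w$, and the first term is absent if there
is none. Put
$$ h_w=\alpha\log|\hat\lambda_w|+\log\|\varphi_w\|_\infty,\qquad a=\alpha L^{-3}. $$

We treat both theorems at once. Subtracting the constant $\frac12\log m$ from
$f_{R,\alpha}$ leaves $f(k)=f_\alpha(k)+\log Y_k$. Given $A$, each $\sqrt m\,Y_k$
is the norm of a standard Gaussian vector in $\mathbb R^m$. For sites more than
$2b\alpha$ apart the $Y_k$ are independent, because they use disjoint rows of $R$.
The exact landscape corresponds to $Y_k=1$ and $m=\infty$.

\begin{proof}[Above the threshold]
Here $a\ge\omega^{C_3}\max(L^{-1/2},m^{-1/2})$ for a constant $C_3$ as large as we
like. Let $j\le N$ and let $w$ come after $w_j$. By Lemma \ref{gap},
$L^3(E_w-E_{w_j})$ is at least $\omega^{-5}$ and at least $x_w-\omega^C$, hence at
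least $\omega^{-C}x_w$. By Lemma \ref{height}(a),
\begin{equation}\label{margin}
h_{w_j}-h_w\ge c\,\alpha(E_w-E_{w_j})-O_\prec(x_wL^{-1/2})\ge\omega^{-C}a\,x_w .
\end{equation}
Gaussian concentration gives $\PP(Y_k>1+t)\le e^{-mt^2/2}$. With the count in
Lemma \ref{height}(a), this shows that w.h.p.
$$ Y_k\le1+\omega^C\sqrt{x_w/m}\quad(w\text{ deep},\ k\in J_w),\qquad
Y_k\le\log n\quad(\text{all }k). $$
Let $k_j^*$ maximize $|\varphi_{w_j}|$. The laws of $\sqrt m\log Y_k$, $m\ge1$, are
tight, so w.h.p.\ also $\log Y_{k_j^*}\ge-\sqrt{\omega/m}$ for $j\le N$.

Assume inductively that $k_1,\dots,k_{j-1}$ lie in the cores of the boxes of
$w_1,\dots,w_{j-1}$. Then \eqref{power} holds for every candidate for $k_j$, and
$k_j^*$ is a candidate, with
$$ f(k_j^*)\ge h_{w_j}-\sqrt{\omega/m}-e^{-c\omega^2}. $$
A candidate $k$ outside the core of $J_{w_j}$ satisfies
$$ e^{f(k)-h_{w_j}}\le\max\big(e^{-\omega^{-C}a},\,e^{-\omega/3}\big)+e^{-c\omega^2}. $$
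The first entry of the maximum covers later wells, by \eqref{margin}. The second
covers the rest of $J_{w_j}$, by Lemma \ref{height}(b). For large $C_3$ it follows
that $f(k)<f(k_j^*)$. So $k_j$ lies in the core. As the core has length
$O(L)=o(\log n)$, the site $k_j$ detects $\phi_j$.
\end{proof}

\begin{proof}[Below the threshold]
Let $U=J_{w_1}\cup\dots\cup J_{w_N}$. Since $\log n=o(M)$, the decay in Lemma
\ref{wells} shows that a site outside $U$ detects none of $\phi_1,\dots,\phi_N$.
We will find, w.h.p., at least $e^{\omega^2}$ \emph{rivals}: sites $k'$, more than
$2b\alpha$ away from each other and from $U$, with
\begin{equation}\label{rival}
f_\alpha(k')>\max_Uf_\alpha-t .
\end{equation}
Here $t=0$ if $\gamma<5/2$, and $t\sqrt m\to0$ otherwise.

This proves Theorem \ref{main}. For Theorem \ref{rand}, a site $k\in U$ can
maximize $f$ only if $e^tY_k\ge Y_{k'}$ for all rivals. For $t=0$ this has
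conditional probability at most $e^{-\omega^2}$ by symmetry. Dilating a standard
Gaussian vector in $\mathbb R^m$ by $e^t$ changes its law by a density with second
moment $(1-(e^{2t}-1)^2)^{-m/2}\to1$. So by Cauchy--Schwarz the probability is at
most $2e^{-\omega^2/2}$ in all cases. A union bound over the $3NM$ sites of $U$
gives $k_1\notin U$. It remains to find the rivals.

\emph{Case $2\le\gamma<3$.} Let $\theta$ be $0$ or a fixed power of $\omega$. By
\eqref{power} with $j=1$, every well with $x_w\prec1$ has
$\max_{J_w}f_\alpha=h_w+O(e^{-c\omega^2})$. The wells of Lemma \ref{height}(c)
satisfy, for $j\le N$,
$$ h_w-h_{w_j}\ge(c\,\theta\omega^{-2}-\omega^C)L^{-1/2}-\omega^C(1+\theta^2)\,a, $$
with $C$ independent of $\theta$. If $\gamma<5/2$, take $\theta=\omega^{C+3}$. The
right side exceeds $L^{-1/2}$ as soon as $a\le\omega^{-C_3}L^{-1/2}$ with $C_3$
large, which is the case. If $5/2\le\gamma<3-\mu/2$, then $a\ge L^{-1/2}$, and
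$\theta=0$ gives \eqref{rival} with $t\prec a$; thus $t\sqrt m\to0$. In both cases
there are $e^{2\omega^2}$ such wells and $\alpha=e^{O(\omega)}$, so enough of them
are well separated.

\emph{Case $0\le\gamma<2$.} Choose $E'=E_*+\omega^CL^{-3}$ with $E_{w_N}\le E'$.
By \eqref{boxbound}, $F(E'+L^{-3})\le e^{\omega^{C_4}}/n$ for some $C_4\ge2$. Put
$\eta=e^{-2\omega^{C_4}}$. Moving one diagonal entry by at most $L^{-3}$ moves
$E_J$ by at most $L^{-3}$. Conditioning on the other entries gives, for $k\in J$,
$$ \PP\big(E_J\le E',\ |A_{kk}|>2-\eta\big)\le\eta L^3F(E'+L^{-3})=o(1/n). $$
So w.h.p.\ $|A_{kk}|\le2-\eta$ for all $k\in U$.

Expand $e^{2f_\alpha(k)}=(A^{2\alpha})_{kk}$ as a sum over closed walks and compare
it with $Z=(\bar A^{2\alpha})_{kk}$. The walks that begin with two loops
contribute $4(\bar A^{2\alpha-2})_{kk}\ge4\Lambda^{-2}Z$ to $Z$. Hence
$$ (A^{2\alpha})_{kk}\le(1-c\eta)Z\qquad(k\in U). $$
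Let $\kappa=(2-\gamma)/4$ and $\ell=\lceil L^{1-\kappa}\rceil$. For a given $k'$
and the sign $+$, consider the event that $\xi_{ij}\le\eta^2$ for all entries of
the band within distance $\ell$ of $k'$. It has probability at least
$e^{-\omega^C\ell}=n^{-o(1)}$. So w.h.p.\ it holds at $n^{1/2-o(1)}$ sites that
are $\sqrt n$ apart.

At such a site, the walks that move farther than $\ell$ have total
$\bar A$-weight at most $2\Lambda^{2\alpha}e^{-c\ell^2/\alpha}$, by Hoeffding's
maximal inequality. This is $o(\eta)Z$, because $\ell^2/\alpha\ge L^\kappa$ and,
by Cauchy--Schwarz, $Z\ge\Lambda^{2\alpha}/(2b\alpha+1)$. Therefore
$$ (A^{2\alpha})_{k'k'}\ge(1-\eta^2)^{2\alpha}Z-o(\eta)Z=(1-o(\eta))Z . $$
After we discard those close to $U$, these sites are rivals with $t=0$.
\end{proof}

\end{document}
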